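\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{Conditional Probability Tree Analysis Along a Single Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online algorithm of Beygelzimer, Langford, Lifshits,
Sorkin and Strehl for estimating the conditional probability of one of
$n$ labels in time $O(\log n)$. Their proof that its tree has
logarithmic depth maintains a balance invariant at every node and then
solves a recurrence. We show that neither step is needed: it is enough
to follow one label down the tree at the moment it is inserted. The
resulting proof takes a few lines and gives a slightly better bound.
It also shows that the node regressors are overruled at most
$n\log_2 n$ times, whatever the balance parameter. We include direct
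proofs of the accompanying regret bounds.
\end{abstract}

\section{Introduction}

The question in this paper is why a conditional probability tree stays
shallow. Such a tree has a label at each leaf and a regressor at each
internal node, and the cost of handling an example is the length of a
root-to-leaf path. Beygelzimer et al.~\cite{cpt} grow the tree online.
Each new label descends by a rule that weighs the advice of the
regressors against the sizes of the subtrees, and the tree is never
rebalanced.

The natural way to bound the depth is to prove that every node remains
balanced. This is awkward, because an insertion can push a node past
the balance threshold, and the overshoot must then be carried through
the analysis. But at the moment a label enters a subtree, that subtree
is \emph{not} past the threshold. Since every internal node was created
by some label walking to it, these are the only moments we need to
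examine.

\subsection{Main Results}

The leading result of~\cite{cpt} is online training and prediction in
logarithmic time. It is the content of their Theorem~7: for any
regressors and any balance parameter $\alpha\in(0,1]$, the tree built
on $n$ labels has depth at most\footnote{The denominator is printed
in~\cite{cpt} as $\log\kappa$, which is negative. The proof there shows
that $\log(1/\kappa)$ is meant.}
\begin{equation}\label{old}
\frac{\log n}{\log(1/\kappa)}+2,
\qquad\text{where}\quad
\kappa=\frac{1}{1+2^{1-1/\alpha}} .
\end{equation}
In Section~\ref{sec:analysis} we prove the stronger bound
$\log(n-1)/\log(1/\kappa)+1$ directly from the insertion rule
(Theorem~\ref{thm:depth}). This proof is our main contribution.

The same argument bounds the number of \emph{disagreements}, the steps
at which the rule overrules a regressor, by $n\log_2 n$. The bound
in~\cite{cpt} is $n\log_2 n/H(\kappa)$, where $H(\kappa)\le 1$ is the
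binary entropy in bits. That bound needs a separate induction, is
derived with the overshoot neglected, and diverges as $\alpha\to0$.

Finally, Section~\ref{sec:fixed} proves the regret bounds
of~\cite[Theorems 1 and 3]{cpt} with the same constants. Here we claim
less. Short proofs were already available, and ours is a standard use
of the mean value theorem that saves an intermediate lemma.

\subsection{Prior Work}

The simplest earlier proof of~\eqref{old} that we know is the original
one, which has three stages. Claim~5 of~\cite{cpt} rearranges the
insertion rule to show that a subtree with more than a $\kappa$
fraction of its parent's leaves receives no new label. Claim~6 uses a
two-case induction over insertions to bound each side of an $N$-leaf
node by $\kappa N+1-\kappa$. Theorem~7 iterates this bound, sums a
geometric series, rounds, and treats the last level separately. We keep
the first stage, which we rederive, and replace the other two by one
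observation.

Sun et al.~\cite{cmt} use a rule of the same form to train the routers
of a memory tree. They too prove balance at the nodes first and deduce
a depth bound from it. Their rule advises the routers without
controlling them, so our proof does not replace theirs.
Jasinska-Kobus et al.~\cite{oplt} extend online tree growth to
multi-label problems, with guarantees that compare it to training on a
tree known in advance.

Tracking subtree sizes along an insertion path is an old idea in data
structures. It is how one finds an unbalanced ancestor of a deep node
in a scapegoat tree~\cite{scapegoat}. Likewise, our count of
disagreements is the usual count of light edges on a path~\cite{st}.
What we add is that these arguments apply to the algorithm
of~\cite{cpt} with no error term, once sizes are read just before the
insertion.

The regret bound rests on the fact that a product of numbers of modulus
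at most one changes by no more than the sum of the changes in its
factors. This is proved in~\cite{cpt} by comparing volumes, and in
textbooks by induction~\cite[Section 27]{billingsley}. Wydmuch et
al.~\cite{wydmuch} and Jasinska-Kobus et al.~\cite{plt} give a
recursive proof for label trees, with the refinement that each node's
error is weighted by the probability of reaching that node.

\subsection{Outline}

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:fixed}
bounds the regret of a fixed tree, and Section~\ref{sec:online} bounds
the depth of the tree built online. These last two sections can be read
independently.

\section{Problem Setting}\label{sec:setting}

Let $P$ be a distribution on $X\times Y$, where $Y$ is a set of
$n\ge2$ labels. We want an estimate $Q(y\mid x)$ with small
\emph{regret} $(Q(y\mid x)-P(y\mid x))^2$.

The labels are the leaves of a rooted tree. The \emph{depth} of a node
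is its distance from the root, and the depth of the tree is the largest
depth of a leaf. Fix $(x,y)$, and number the internal nodes on the path
to $y$ as $1,\dots,d$. Let $p_i$ be the probability, given $x$ and given
that the label lies below node $i$, that it lies in the same child
subtree as $y$. By the chain rule,
\[
P(y\mid x)=\prod_{i=1}^d p_i .
\]
If node $i$ has probability zero given $x$, we may assign it any
distribution on its children, since an earlier factor already vanishes.
The tree supplies an estimate $q_i$ of each $p_i$ and predicts
\[
Q(y\mid x)=\prod_{i=1}^d q_i .
\]

\section{Prediction with a Fixed Tree}\label{sec:fixed}

This section bounds the regret of $Q$ in terms of the errors made along
the path, first for binary trees and then for $k$-way trees.

\subsection{Binary Trees}

Each internal node $i$ has a regressor $f_i:X\to[0,1]$ for the
probability of going right. Thus $q_i=f_i(x)$ if $y$ is to the right of
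$i$, and $q_i=1-f_i(x)$ otherwise.

\begin{theorem}[{\cite[Theorem 1]{cpt}}]\label{thm:regret}
For every $P$, every choice of regressors and every pair $(x,y)$,
\[
(Q(y\mid x)-P(y\mid x))^2\le d\sum_{i=1}^d(q_i-p_i)^2
 = d^2\,\E_i(q_i-p_i)^2 ,
\]
where $i$ is uniform on $\{1,\dots,d\}$.
\end{theorem}

\begin{proof}
Apply the mean value theorem to $z\mapsto z_1\cdots z_d$. For some $z$
on the segment from $(p_i)$ to $(q_i)$,
\[
Q(y\mid x)-P(y\mid x)=\sum_{i=1}^d (q_i-p_i)\prod_{j\ne i}z_j .
\]
Each of the $d$ products has absolute value at most $1$, so the
Cauchy--Schwarz inequality gives the result.
\end{proof}

The factor $d^2$ cannot be reduced: take $p_i=1$ and $q_i=1-\delta$,
and let $\delta\to0$. Note also that the proof needs only $|q_i|\le1$.
We use this next, where node estimates may be negative.

\subsection{Trees of PECOC Nodes}

Now let each internal node have $k$ children, where $k$ is a power of
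$2$, and let it use the probabilistic error correcting output code
(PECOC) of Langford and Beygelzimer~\cite{pecoc}. Let $M$ be the
$k\times k$ Sylvester--Hadamard matrix, so that its entries are $\pm1$,
its first row is all ones, and $M^{\top}M=kI$. Index its columns by the
children of the node. For each row $j$, a regressor outputs an estimate
$r_j\in[0,1]$ of the conditional probability $\bar r_j$ that the label
lies under a child $c$ with $M_{jc}=1$. The first row needs no
regressor, and we set $r_1=\bar r_1=1$. The node's estimate for child
$c$ is
\begin{equation}\label{decode}
\frac1k\sum_{j=1}^k M_{jc}(2r_j-1)\in[-1,1].
\end{equation}

\begin{theorem}[{\cite[Theorem 3]{cpt}}]
For every $P$, every choice of regressors and every pair $(x,y)$,
\[
(Q(y\mid x)-P(y\mid x))^2\le 4d^2\Bigl(\frac{k-1}{k}\Bigr)^2\epsilon^2,
\]
where $\epsilon^2$ is the average of $(r_j-\bar r_j)^2$ over the
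$d(k-1)$ regressors on the path to $y$. In a complete tree,
$d=\log_k n$.
\end{theorem}

\begin{proof}
If $\pi$ is the true distribution on the children of node $i$, then
$2\bar r_j-1=(M\pi)_j$. Since $M^\top M=kI$, formula~\eqref{decode}
returns $\pi_c$ when $r=\bar r$. Subtracting and using Cauchy--Schwarz,
\[
(q_i-p_i)^2=\Bigl(\frac2k\sum_{j=2}^kM_{jc}(r_j-\bar r_j)\Bigr)^2
\le\frac{4(k-1)}{k^2}\sum_{j=2}^k(r_j-\bar r_j)^2 ,
\]
where $c$ is the child toward $y$. Substitute this into the bound of
Theorem~\ref{thm:regret}, which holds because $|q_i|\le1$.
\end{proof}

\section{Growing the Tree Online}\label{sec:online}

Both the regret bound and the running time depend on the depth. This
section recalls how~\cite{cpt} builds a binary tree online, and proves
that its depth is logarithmic.

\subsection{The Insertion Algorithm}

Fix $\alpha\in(0,1]$. The tree begins as a single leaf holding the
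first label. An example whose label is already present trains the
regressors on that label's path and leaves the shape of the tree
unchanged. An example $(x,y)$ with a new label is inserted in two
steps.

\begin{enumerate}
\item \textbf{Descend.} Start at the root. At an internal node with
prediction $p=f_i(x)\in[0,1]$, with $L$ leaves on its left and $R$ on
its right, go right if
\begin{equation}\label{rule}
(1-\alpha)(2p-1)+\alpha\log_2\frac LR>0,
\end{equation}
and go left otherwise. Continue until a leaf is reached.
\item \textbf{Split.} Make that leaf an internal node with two leaf
children, holding its old label on the left and $y$ on the right.
\end{enumerate}

The counts $L$ and $R$ do not include the label being inserted, and a
node keeps its depth forever. The algorithm also trains regressors
during an insertion. We omit those updates, because the analysis allows
every prediction to be an arbitrary number in $[0,1]$.

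\subsection{Analysis of the Insertion Algorithm}\label{sec:analysis}

Recall that $1/\kappa=1+2^{1-1/\alpha}$.

\begin{theorem}\label{thm:depth}
For all $\alpha\in(0,1]$, all regressors and all sequences of examples,
when the tree has $n\ge2$ leaves its depth is at most
\[
\frac{\log(n-1)}{\log(1/\kappa)}+1 .
\]
\end{theorem}

\begin{proof}
Suppose a descending label enters a subtree with $A$ leaves whose
sibling has $B$ leaves. By rule~\eqref{rule},
\begin{equation}\label{step}
\alpha\log_2\frac AB\;\le\;\pm(1-\alpha)(2p-1)\;\le\;1-\alpha ,
\end{equation}
with $+$ for a right step and $-$ for a left step. Hence
$B\ge2^{1-1/\alpha}A$, that is, $A\le\kappa(A+B)$. So each step of a
descent multiplies the number of leaves in the current subtree by at
most $\kappa$.

A tree of depth $d$ has an internal node at depth $d-1$. The label that
split this node reached it in $d-1$ steps, starting from a tree with at
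most $n-1$ leaves and ending at a single leaf. Therefore
$1\le\kappa^{d-1}(n-1)$.
\end{proof}

This implies~\eqref{old}.\footnote{If the root starts as an unlabeled
leaf, as a literal reading of the pseudocode in~\cite{cpt} suggests,
then $n$ labels give $n+1$ leaves. The bound becomes
$\log n/\log(1/\kappa)+1$, which is still below~\eqref{old}.}
An example touches only one root-to-leaf path and at most two new
nodes. For fixed $\alpha$ it therefore costs $O(\log n)$ regressor
calls and counter updates.

The bound leaves little room. For $\alpha=1$ its integer part is
$\lceil\log_2 n\rceil$, the least depth of any binary tree with $n$
leaves. For general $\alpha$, let every prediction be $0$. A node with
$N=L+R$ leaves then sends a label right only if $R<(1-\kappa)N$, so
$R-1\le(1-\kappa)(N-1)$ at all times. Equivalently,
$(1-\kappa)L+\kappa\ge\kappa\bigl((1-\kappa)N+\kappa\bigr)$. If the
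leftmost leaf has depth $\ell$, applying this along its path gives
$1\ge\kappa^{\ell}(1-\kappa)n$. Thus Theorem~\ref{thm:depth} is tight up
to an additive constant that depends only on $\alpha$.

It remains to ask how often the algorithm overrules its regressors to
keep the tree shallow.

\begin{definition}[\cite{cpt}]
A step of a descent is a \emph{disagreement} if it goes right with
$p\le1/2$ or left with $p>1/2$.
\end{definition}

\begin{theorem}
For all $\alpha\in(0,1]$, an insertion into a tree with $m$ leaves
causes at most $\log_2 m$ disagreements. Building a tree with $n$
leaves therefore causes at most $\log_2((n-1)!)\le n\log_2 n$ in total.
\end{theorem}

\begin{proof}
At a disagreement the middle term of~\eqref{step} is at most $0$, so
$A\le B$ and the number of leaves in the current subtree is at least
halved. This number decreases from $m$ to $1$ during the descent, so it
is halved at most $\log_2 m$ times. Sum over $m=1,\dots,n-1$.
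\end{proof}

\end{document}
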